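\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STR}{\mathrm{STR}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\FSD}{\succeq_{\mathrm{FSD}}}
\newcommand{\Mech}{\mathcal{M}}

\title{\bf Recruiting the Average Seller: Under Stochastic Dominance, Two Traders Suffice Even When the Smaller Side Is Arbitrarily Correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether Bulow--Klemperer-style guarantees for double auctions need the recruited side to be i.i.d. Consider $m$ independent buyers and $n\le m$ incumbent sellers whose costs have an \emph{arbitrary joint distribution}, independent of the buyers. Let $F_S$ be the cost distribution of a uniformly random incumbent. We prove that if every buyer's distribution first-order stochastically dominates $F_S$, then two additional sellers drawn independently from $F_S$ let Seller Trade Reduction (STR) match the expected first-best Gains From Trade (GFT) of the original market. Cai et al.~\cite{Cai26} proved this when both sides are i.i.d., and showed that two is the best uniform constant already in that case.

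We also show that the theorem fails if the sellers are the larger side, if the recruits in a balanced market are slightly worse than average, if the buyers are correlated, or if the buyers dominate only on average. In each case, no finite number of additional sellers suffices for any prior-independent, dominant-strategy incentive-compatible, individually rational, and weakly budget-balanced mechanism.

Two extensions weaken the dominance assumption, still for $m\ge n$ independent buyers. If every buyer $r$-dominates $F_S$, then $\lceil 2/r\rceil$ additional sellers suffice. If the buyers dominate $F_S$ only on average, then one average buyer and three average sellers suffice, and neither number can be lowered for STR.
\end{abstract}

\section{Introduction}

A double auction cannot be efficient while remaining incentive-compatible, individually rational, and free of deficit~\cite{MS83}. Following Bulow and Klemperer~\cite{BK96}, one can measure the cost of these constraints in traders: how many must be added before a simple mechanism attains the first-best Gains From Trade (GFT) of the original market?

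Babaioff, Goldner, and Gonczarowski~\cite{BGG20} posed this question for $m$ i.i.d.\ buyers and $n$ i.i.d.\ sellers. They analyzed Seller Trade Reduction (STR) and Buyer Trade Reduction (BTR), two variants of McAfee's mechanism~\cite{McAfee92}. When values stochastically dominate costs, their bounds are polynomial in the market size. Cai, Liaw, Mehta, and Zhao~\cite{CLMZ24} showed that a constant number of recruits on both sides is enough. Recently, Cai et al.~\cite{Cai26} found the optimal uniform bound: two recruits on the smaller side.

In all of these exact guarantees, the incumbent sellers are independent and interchangeable. Real suppliers differ in technology, and their costs move together. Once the incumbents differ, it is not even clear what ``one more seller'' should mean. The simplest interpretation is a new seller whose cost is distributed like that of a randomly chosen incumbent. This leads to our question.

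\begin{quote}
\emph{If the incumbent sellers are heterogeneous or correlated, are two average sellers still enough?}
\end{quote}

One-sided auctions suggest that they should not be. With non-identical regular bidders, the Vickrey auction can fall short of the optimal revenue even after every bidder is duplicated~\cite{HR09}. In a double auction, the GFT may come almost entirely from one exceptional seller, whom an average recruit resembles with probability only $1/n$.

\subsection{Our Results}

We answer the question positively, with no increase in the number of recruits. Write $F_1,\dots,F_m$ for the buyers' CDFs and $s_1,\dots,s_n$ for the incumbents' costs, and define the averages
\begin{equation}\label{eq:avg}
F_B(x):=\frac1m\sum_{j=1}^mF_j(x),\qquad F_S(x):=\frac1n\sum_{\ell=1}^n\Pr[s_\ell\le x].
\end{equation}
Throughout, the vector of values is independent of the vector of costs, and recruits are independent of one another and of the original market. We write $\OPT(m,n)$ for the expected first-best GFT of the original market and $\STR(m+d,n+c)$ for the expected GFT of STR after $d$ buyers and $c$ sellers are recruited. The notation $F\FSD G$ means $F(x)\le G(x)$ for all $x$.

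\begin{theorem}[Two Average Sellers Suffice]\label{thm:main}
Let $m\ge n\ge1$. Let the buyers be independent, and let $(s_1,\dots,s_n)$ have any joint distribution. If $F_j\FSD F_S$ for every $j$, then with two recruits drawn from $F_S$,
\[
\STR(m,n+2)\ge\OPT(m,n).
\]
More generally, this holds for recruits drawn from any CDF $G$ such that $F_j\FSD G$ for every $j$ and $G(x)\ge\frac nmF_S(x)$ for every $x$.
\end{theorem}

Theorem~1.1 of~\cite{Cai26} is the case in which both sides are i.i.d. At the other extreme, the costs may form a fixed supply curve. It then suffices to duplicate two sellers sampled with replacement, provided that each buyer dominates the empirical cost distribution. The general form also covers markets whose buyers do not dominate the incumbents, if sellers can be recruited from $G=\max(F_S,F_1,\dots,F_m)$.

The constant two cannot be lowered, since one recruit fails already for $m=n=1$~\cite[Theorem~1.2]{Cai26}. Our second result concerns the hypotheses of Theorem~\ref{thm:main}. It applies to all dominant-strategy incentive-compatible (DSIC), individually rational (IR), and weakly budget-balanced (WBB) mechanisms, including randomized ones that know which sellers are recruits.

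\begin{theorem}[When No Number of Sellers Suffices]\label{thm:lower}
Let $m,n\ge1$ and $c\ge0$, and let $\Mech$ be a prior-independent DSIC, IR, and WBB mechanism for $m$ buyers and $n+c$ sellers. In each setting below, there is an instance on $[0,1]$, with independent incumbents and $c$ recruits drawn from $G$, on which the expected GFT of $\Mech$ is less than $\OPT(m,n)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Larger side:} $m<n$, $G=F_S$, and the buyers are i.i.d.\ and dominate $F_S$.
\item \emph{Weaker recruits:} $m=n$, $G\ge\gamma F_S$ for any prescribed $\gamma\in(0,1)$, and the buyers are i.i.d.\ and dominate both $G$ and $F_S$.
\item \emph{Dominance on average:} $m\ge n\ge2$, $G=F_S$, and the buyers are independent with $F_B\FSD F_S$.
\item \emph{Correlated buyers:} $m\ge n\ge2$, $G=F_S$, and the buyers are exchangeable with $F_j\FSD F_S$ for every $j$.
\end{enumerate}
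\end{theorem}

For average recruits and independent buyers who each dominate $F_S$, we therefore have a dichotomy: two sellers suffice if $m\ge n$, and no finite number suffices if $m<n$. In i.i.d.\ markets, by contrast, finitely many recruits suffice on either side~\cite{BGG20}.

\paragraph{Extension to $r$-dominance.}
Following~\cite{Cai26}, write $F\succeq_rG$ if $1-F(x)\ge r(1-G(x))$ for all $x$.

\begin{theorem}[Average Sellers under $r$-Dominance]\label{thm:rdom}
Let $r\in(0,1]$ and $m\ge n\ge1$. Let the buyers be independent with $F_j\succeq_rF_S$ for every $j$, and let the incumbents' costs have any joint distribution. With recruits drawn from $F_S$, we have $\STR(m,n+c)\ge\OPT(m,n)$ for $c=\lceil2/r\rceil$. If $m\ge n+\lceil1/r\rceil-1$, then $c=\lceil1/r\rceil+1$ suffices.
\end{theorem}

The order $1/r$ is optimal, because $\lceil1/r\rceil-1$ sellers are necessary for $m=n=1$~\cite[Theorem~1.4]{Cai26}. For i.i.d.\ markets, $\lceil1/r\rceil+1$ sellers suffice whenever $m\ge n$~\cite[Theorem~1.3]{Cai26}. We do not know whether that bound holds for arbitrary incumbents when $n\le m<n+\lceil1/r\rceil-1$.

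\paragraph{Extension to dominance on average.}
The obstacle in Theorem~\ref{thm:lower}(c) disappears once a single buyer can be recruited.

\begin{theorem}[One Buyer and Three Sellers]\label{thm:avg}
Let $m\ge n\ge1$. Let the buyers be independent, let the incumbents' costs have any joint distribution, and suppose $F_B\FSD F_S$. With buyers recruited from $F_B$ and sellers from $F_S$,
\[
\STR(m+1,n+3)\ge\OPT(m,n).
\]
As a guarantee for STR over this class of markets, neither number can be lowered, whatever fixed number of traders is recruited on the other side.
\end{theorem}

If the sellers are also independent, we may negate all values and exchange the two sides~\cite[Proposition~A.1]{BGG20}. Then BTR with three new buyers and one new seller handles $m\le n$. So four average recruits suffice in every market of independent traders with $F_B\FSD F_S$. Table~\ref{tab} compares our bounds with earlier ones.

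\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Dominance & Sizes & Both sides i.i.d. & Independent buyers, arbitrary sellers\\
\midrule
$F_j\FSD F_S$ for all $j$ & $m\ge n$ & $2$ sellers~\cite{Cai26} & $2$ sellers (Thm.~\ref{thm:main})\\
$F_j\FSD F_S$ for all $j$ & $m<n$ & finitely many sellers~\cite{BGG20} & no number of sellers (Thm.~\ref{thm:lower})\\
$F_j\succeq_r F_S$ for all $j$ & $m\ge n$ & $\lceil1/r\rceil+1$ sellers~\cite{Cai26} & $\lceil2/r\rceil$ sellers (Thm.~\ref{thm:rdom})\\
$F_B\FSD F_S$ & $m\ge n$ & as in the first row & $1$ buyer, $3$ sellers (Thm.~\ref{thm:avg})\\
\bottomrule
\end{tabular}
\caption{Numbers of average recruits that suffice to match $\OPT(m,n)$.}\label{tab}
\end{table}

\subsection{Proof Overview}

\paragraph{Upper bound.}
As in~\cite{Cai26}, we write GFT as an integral over thresholds $x$ of the number of trades whose cost and value straddle $x$. That paper shows that the gain from recruitment covers the loss from trade reduction at each rank, or, under $r$-dominance, on each prefix of ranks. Both statements fail for arbitrary incumbents. If exactly $k$ incumbents always have cost at most $x$, then recruitment gains nothing at ranks $1,\dots,k$, while the $k$-th trade may be reduced.

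We instead condition on the number $K$ of incumbents with cost at most $x$. We use one recruit as extra supply and the other as a price for the marginal trade. With $p=G(x)$, we show that the expected net effect given $K=k$ is at least
\[
(mp-k)\,a_k,\qquad\text{where }a_0\ge a_1\ge\dots\ge0
\]
and the weights $a_k$ do not depend on the incumbents. The mechanism can thus lose only when supply exceeds $mp$, and those states carry the smallest weights. It follows that the average is non-negative whenever $\E K\le mp$. This first moment is all we use about the incumbents, which is why their correlation does not matter.

\paragraph{Lower bounds.}
In each setting of Theorem~\ref{thm:lower}, there are instances in which recruitment does not raise the first best at all. A mechanism that matches the benchmark must be exactly efficient on them, and at one profile this forces it to give the entire surplus to the buyers. A seller who raises her cost from $0$ to a small $\delta$ at that profile must then be excluded. This loses a constant amount, while the recruits add at most $\delta$.

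\subsection{Related Work}

\paragraph{Competition complexity in two-sided markets.}
The closest work is~\cite{Cai26}. From it we take the threshold decomposition, the quantile coupling, the notion of $r$-dominance, and the proof of a tail bound (Lemma~\ref{lem:tail}). The symmetry argument in our warm-up is in the spirit of the random-assignment coupling of~\cite{BGG20}. The lower bounds of both papers use, as ours do, a recruit who is too uncompetitive to set a useful price.

Cai, Liaw, Mehta, and Zhao~\cite[Theorem~1.4]{CLMZ24} also go beyond i.i.d.\ markets. They allow an arbitrary original market and add $O(1/\varepsilon)$ traders to both sides, where a new buyer's value exceeds a new seller's cost with constant probability. Trade Reduction then obtains a $1-\varepsilon$ fraction of the augmented first best. We assume more about the buyers and the recruits, and in return match the original first best with no loss.

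\paragraph{Approximating gains from trade.}
Without recruitment, the best Bayesian mechanism for independent bilateral trade guarantees exactly half of the first best in the worst case~\cite{LQRW26}. See~\cite{BLWZ26,LQW26} for matching markets. These results concern mechanisms that may depend on the prior.

\paragraph{Non-identical bidders in one-sided markets.}
For independent regular bidders, Hartline and Roughgarden~\cite{HR09} show that duplicating every bidder gives the Vickrey auction at least half of the optimal revenue, and that some loss is unavoidable. Fu, Liaw, and Randhawa~\cite{FLR19} obtain a constant fraction from one carefully chosen duplicate. They note that a randomly chosen duplicate can fail.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the definitions. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:main} and~\ref{thm:lower}, and Sections~\ref{sec:rdom} and~\ref{sec:avg} prove the two extensions. Appendix~\ref{app} proves two elementary estimates.

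\section{Model and Preliminaries}\label{sec:model}

Each buyer wants one unit of a homogeneous good, and each seller owns one unit. Values and costs are real numbers. We impose no continuity or moment conditions, so $\OPT$ and $\STR$ take values in $[0,\infty]$. For a CDF $F$ and $u\in(0,1)$, let $F^{-1}(u):=\inf\{y:F(y)\ge u\}$. Then
\begin{equation}\label{eq:quantile}
F^{-1}(u)\le y\iff u\le F(y).
\end{equation}
In a given market, $b^{(1)}\ge b^{(2)}\ge\cdots$ are the sorted values and $s^{(1)}\le s^{(2)}\le\cdots$ are the sorted costs. We set $b^{(0)}:=+\infty$. Beyond the last trader on each side, we set $b^{(i)}:=-\infty$ and $s^{(i)}:=+\infty$.

\subsection{Mechanisms and Incentives}

A mechanism maps reports to trade probabilities $x_j^B,x_\ell^S\in[0,1]$, with $\sum_jx_j^B=\sum_\ell x_\ell^S$, and to expected payments. Its GFT at a profile is $\sum_jb_jx_j^B-\sum_\ell s_\ell x_\ell^S$. Utilities are quasi-linear. The following properties are required at every profile, in expectation over the mechanism's coins. DSIC means that no agent gains by misreporting. IR means that truthful agents have non-negative utility. WBB means that the buyers pay at least what the sellers receive. A mechanism is prior-independent if its rules do not depend on the distributions.

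\begin{definition}[First Best]
The first-best GFT of a profile is $\sum_{i\ge1}(b^{(i)}-s^{(i)})^+$. The efficient trade size $\tau$ is the number of $i\ge1$ with $b^{(i)}\ge s^{(i)}$.
\end{definition}

\begin{definition}[Seller Trade Reduction]
If $\tau=0$, nobody trades. If $\tau\ge1$ and $b^{(\tau)}\ge s^{(\tau+1)}$, the first $\tau$ pairs trade at price $s^{(\tau+1)}$. Otherwise the first $\tau-1$ pairs trade, each of their buyers pays $b^{(\tau)}$, and each of their sellers receives $s^{(\tau)}$.
\end{definition}

STR is prior-independent, DSIC, IR, and WBB~\cite{BGG20}. These properties hold profile by profile, so they are unaffected by correlation.

\section{Upper Bound: Two Average Sellers Suffice}\label{sec:upper}

We first reduce Theorem~\ref{thm:main} to a statement about the buyers alone. We then prove that statement for identical continuous distributions, and finally in general.

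\subsection{Decomposing Expected Gains From Trade}

Fix a threshold $x\in\R$, let $G$ be the CDF of the recruited sellers, and put $p:=G(x)$ and $z:=1-p$. In the \emph{original} market, define
\[
K:=\#\{\ell:s_\ell\le x\},\qquad N:=\#\{j:b_j>x\},\qquad T_k:=\Pr[N\ge k].
\]
In the \emph{augmented} market, define
\begin{equation}\label{eq:V}
V:=\sum_{i\ge1}\I[s^{(i)}\le x<b^{(i)}]\cdot\I[b^{(i)}\ge s^{(i+1)}].
\end{equation}
Finally, let $\Delta(x):=\E[V-\min(K,N)]$. The next lemma is the decomposition of~\cite[Section~3.1]{Cai26}, summed over ranks.

\begin{lemma}\label{lem:layer}
The expected GFT of STR in the augmented market is $\int_\R\E[V]\,dx$, and $\OPT(m,n)=\int_\R\E[\min(K,N)]\,dx$. In particular, STR matches $\OPT(m,n)$ if $\Delta(x)\ge0$ for every $x$.
\end{lemma}

\begin{proof}
STR trades pair $i$ if and only if $b^{(i)}\ge s^{(i+1)}$. Indeed, this inequality holds for $i<\tau$, fails for $i>\tau$, and is the defining test for $i=\tau$. Now apply $(b-s)^+=\int\I[s\le x<b]\,dx$ and Tonelli's theorem. In the original market, pair $i$ straddles $x$ exactly when $i\le\min(K,N)$.
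\end{proof}

Any spare seller can serve as a price for the marginal trade.

\begin{lemma}\label{lem:price}
Suppose the augmented market has $N'$ buyers with value above $x$, and contains $i\ge0$ sellers with cost at most $x$ together with a further seller of cost $t$. Then
\[
V\ge\min(i,N')-\I[x<b^{(i)}<t].
\]
\end{lemma}

\begin{proof}
Every rank $1\le\ell\le\min(i,N')$ straddles $x$. If $\ell<i$, then $s^{(\ell+1)}\le x<b^{(\ell)}$, so rank $\ell$ is counted in $V$. If $\ell=i$, then $s^{(i+1)}\le\max(x,t)$, so it is counted unless $b^{(i)}<t$.
\end{proof}

Let the two recruits have costs $t_1,t_2$, and define $L_k:=\Pr[x<b^{(k)}<t]$ for an independent $t\sim G$. Apply Lemma~\ref{lem:price} with $i=K+\I[t_1\le x]$ and $t=t_2$. Since $K$ is independent of the buyers and the recruits,
\begin{equation}\label{eq:two}
\E[V-\min(K,N)\mid K=k]\ \ge\ p\,(T_{k+1}-L_{k+1})-z\,L_k .
\end{equation}
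The hypothesis on $G$ gives $\E K=nF_S(x)\le mp$. We use it through a form of Chebyshev's association inequality.

\begin{lemma}\label{lem:cheb}
If $a_0\ge a_1\ge\dots\ge0$ and $\E K\le mp$, then $\E[(mp-K)a_K]\ge0$.
\end{lemma}

\begin{proof}
Let $k^*=\lfloor mp\rfloor$. Considering $k\le k^*$ and $k>k^*$ separately gives $(mp-k)a_k\ge(mp-k)a_{k^*}$ for every $k$. Take expectations.
\end{proof}

It remains to bound the right-hand side of~\eqref{eq:two} below by $(mp-k)a_k$ for such a sequence.

\subsection{Warm-Up: Buyers Distributed Like the Recruits}

Suppose $F_1=\dots=F_m=G$ is continuous. The incumbents remain arbitrary. Let $Q$ count how many of the $m+1$ i.i.d.\ numbers $b_1,\dots,b_m,t$ exceed $x$. The rank of $t$ among these numbers is uniform and independent of $Q$.

Fix $0\le k\le m$. The event $x<b^{(k)}<t$ says that $Q\ge k+1$ and $t$ is among the top $k$. The event $b^{(k+1)}>\max(x,t)$ says that $Q\ge k+1$ and $t$ is among the bottom $m-k$. So with $a_k:=\Pr[Q\ge k+1]/(m+1)$,
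\[
L_k=k\,a_k,\qquad T_{k+1}-L_{k+1}=(m-k)\,a_k .
\]
The right-hand side of~\eqref{eq:two} equals $\bigl(p(m-k)-zk\bigr)a_k=(mp-k)a_k$, and Lemma~\ref{lem:cheb} gives $\Delta(x)\ge0$.

\subsection{Generalization to Non-Identical Dominating Buyers}

In general the two identities above become inequalities, for different weights. We prove them under $r$-dominance so that Section~\ref{sec:rdom} can reuse them. Theorem~\ref{thm:main} needs only $r=1$. Let
\[
\theta:=\int_0^1(1-rv)^m\,dv\le\frac1{r(m+1)} .
\]

\begin{lemma}\label{lem:key}
Let the buyers be independent with $F_j\succeq_rG$ for every $j$. There are numbers $a_0=a_1\ge a_2\ge\dots\ge0$ such that, with $\alpha_k:=k\,a_k$,
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $L_k\le\alpha_k\le T_k$ for all $k\ge0$;
\item $\alpha_1\le\theta\,T_1$;
\item $\alpha_{k+1}+(m-k)a_k\le T_{k+1}/r$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

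\begin{proof}
If $z=0$, then every $L_k$ is zero and we take $a_k=0$. Assume $z>0$.

\emph{Coupling.} Write $b_j=F_j^{-1}(1-w_j)$ and $t=G^{-1}(1-v)$, where $w_1,\dots,w_m,v$ are independent and uniform on $(0,1)$. By~\eqref{eq:quantile}, $t>x$ if and only if $v<z$. If $w_j<rv$, then
\[
r\bigl(1-G(b_j)\bigr)\le1-F_j(b_j)\le w_j<rv,
\]
and hence $b_j\ge G^{-1}(1-v)$. In particular, $w_j<rz$ implies $b_j>x$. Define
\[
M_v:=\#\{j:w_j<rv\},\qquad M:=M_z .
\]
For each fixed $v\le z$, we have $M_v\sim\Bin(m,rv)$ and $M_v\le M\le N$. Set
\begin{equation}\label{eq:alpha}
\alpha_k:=\int_0^z\Pr[M_v<k\le N]\,dv=zT_k-\int_0^z\Pr[M_v\ge k]\,dv ,
\end{equation}
and let $a_k:=\alpha_k/k$ for $k\ge1$ and $a_0:=a_1$. Note that $\alpha_0=0$. The event $x<b^{(k)}<t$ implies $v<z$ and $M_v<k\le N$. This proves (i).

\emph{Monotonicity.} Condition on the set $\{j:w_j<rz\}$ and on the remaining $w_j$, which together determine $M$ and $N$. Condition also on $v<z$. Then $v$ and the $M$ numbers $w_j/r$ in that set are i.i.d.\ uniform on $(0,z)$, so $M_v$ is uniform on $\{0,\dots,M\}$. Therefore, for $k\ge1$,
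\[
a_k=\frac zk\,\E\left[\I[N\ge k]\,\frac{\min(k,M+1)}{M+1}\right]=z\,\E\left[\frac{\I[N\ge k]}{\max(k,M+1)}\right],
\]
which is non-increasing in $k$.

\emph{Proof of (ii).} For $v\le z$, the event $N=0$ implies $M_v=0$. Thus
\[
\Pr[M_v=0,\ N\ge1]=\Pr[M_v=0]-\Pr[N=0]\le\Pr[M_v=0]\,T_1=(1-rv)^m\,T_1 .
\]
Integrating over $v$ gives (ii).

\emph{Proof of (iii).} For $k=0$, the claim is $(m+1)\alpha_1\le T_1/r$, which follows from (ii). For $k>m$, both sides vanish. Let $1\le k\le m$. If $Z$ is a sum of $m$ indicators and $Z_{-j}$ omits the $j$-th, then
\[
k\,\I[Z\ge k+1]+(m-k)\,\I[Z\ge k]=\sum_{j=1}^m\I[Z_{-j}\ge k].
\]
Applying this to $N$ and to $M_v$ in~\eqref{eq:alpha} gives
\begin{equation}\label{eq:stein}
r\bigl(k\alpha_{k+1}+(m-k)\alpha_k\bigr)=\sum_{j=1}^mrz\Pr[N_{-j}\ge k]-\int_0^{rz}m\Pr[\Bin(m-1,u)\ge k]\,du .
\end{equation}
The event $w_j<rz$ has probability $rz$, is independent of $N_{-j}$, and implies $N=N_{-j}+1$. So the sum in~\eqref{eq:stein} equals $\E\bigl[M\,\I[N\ge k+1]\bigr]$. The integrand is the derivative in $u$ of $\E(\Bin(m,u)-k)^+$, so the integral equals $\E(M-k)^+$. Since $M>k$ implies $N\ge k+1$, we obtain
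\[
r\bigl(k\alpha_{k+1}+(m-k)\alpha_k\bigr)=\E\bigl[\min(M,k)\,\I[N\ge k+1]\bigr]\le k\,T_{k+1}.
\]
Dividing by $rk$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m\ge n$, the first statement is the case $G=F_S$ of the second. Fix $x$ and apply Lemma~\ref{lem:key} with $r=1$. By (i) and (iii), the right-hand side of~\eqref{eq:two} is at least
\[
p\,(T_{k+1}-\alpha_{k+1})-z\alpha_k\ge p(m-k)a_k-zk\,a_k=(mp-k)\,a_k .
\]
Lemma~\ref{lem:cheb} gives $\Delta(x)\ge0$, and Lemma~\ref{lem:layer} completes the proof.
\end{proof}

\section{Tightness: When No Number of Sellers Suffices}\label{sec:lower}

All four parts of Theorem~\ref{thm:lower} rest on one observation. Fix $1\le q\le\min(m,n)$. Let $P$ be the profile of the augmented market in which buyers $1,\dots,q$ have value $1$, all other buyers have value $0$, sellers $1,\dots,q$ have cost $0$, and all other sellers have cost $1$. Obtain $P_{j,\varepsilon}$ from $P$ by lowering buyer $j$'s value to $\varepsilon$. Obtain $P^\delta$ from $P$ by raising seller $1$'s cost to $\delta$.

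\begin{lemma}\label{lem:rent}
Let $\Mech$ be DSIC, IR, and WBB. Suppose buyer $j$ trades with probability one at $P_{j,\varepsilon}$ for all $j\le q$ and $\varepsilon\in(0,1)$. Then for every $\delta\in(0,1)$, the GFT of $\Mech$ at $P^\delta$ is at most $q-1$.
\end{lemma}

\begin{proof}
By IR, buyer $j\le q$ pays at most $\varepsilon$ at $P_{j,\varepsilon}$. By DSIC, his utility at $P$ is at least $1-\varepsilon$ for every $\varepsilon$, and hence at least $1$. By WBB, the utilities at $P$ sum to at most the GFT, which is at most $q$. IR then forces seller $1$ to have utility $0$ at $P$.

By IR at $P^\delta$, she could obtain a payment of at least $\delta\,x_1^S(P^\delta)$ by reporting $\delta$. DSIC therefore gives $x_1^S(P^\delta)=0$. Since all values are at most $1$, the GFT at $P^\delta$ is at most $\sum_\ell(1-s_\ell)\,x_\ell^S(P^\delta)\le q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
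Suppose $\Mech$ matches $\OPT(m,n)$ on every instance of the setting. We will choose $q$ and construct finitely supported instances $A_\varepsilon$ and $B_\delta$ in that setting, for $\varepsilon,\delta\in(0,1)$, with two properties.
\begin{itemize}[itemsep=1pt]
\item In $A_\varepsilon$, we have $\OPT(m,n)=\E\sum_jb_j$, and each $P_{j,\varepsilon}$ with $j\le q$ has positive probability.
\item In $B_\delta$, we have $\sum_jb_j=q$ always and $\OPT(m,n)\ge q-\delta$. Moreover, $P^\delta$ has a probability $\pi>0$ that does not depend on $\delta$.
\end{itemize}
These properties give a contradiction. Costs are non-negative, so the GFT at any profile is at most $\sum_jb_jx_j^B$. To match the benchmark on $A_\varepsilon$, the mechanism must therefore serve every buyer of positive value with probability one at every profile in the support. Hence Lemma~\ref{lem:rent} applies. The expected GFT on $B_\delta$ is then at most $q-\pi$, which is less than $\OPT(m,n)$ for $\delta<\pi$.

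\emph{Settings (a) and (b).} Take $q=m$, and put $\gamma=1$ in setting (a). A recruit is drawn from $F_S$ with probability $\gamma$ and has cost $1$ otherwise. Let $\kappa:=1-\gamma m/n\in(0,1)$.

In $A_\varepsilon$, the first $m$ incumbents have cost $0$ and the other $n-m$ have cost $1$. The buyers are i.i.d., with value $1$ with probability $\kappa$ and value $\varepsilon$ otherwise. In $B_\delta$, the first incumbent's cost is changed to $\delta$ and every buyer has value $1$. In both instances, $G$ has mass $\kappa$ at $1$, and the buyers dominate $G$ and $F_S$. Both properties hold, with $\pi=\kappa^c$.

\emph{Setting (c).} Take $q=1$ and $\eta:=1/(2m)$. In both instances, buyers $2,\dots,m$ have value $0$. Incumbents $2,\dots,n$ independently have cost $1$ with probability $\eta$ and cost $0$ otherwise.

In $A_\varepsilon$, buyer $1$ is uniform on $\{\varepsilon,1\}$ and incumbent $1$ has cost $0$. In $B_\delta$, buyer $1$ has value $1$, and incumbent $1$ independently has cost $\delta$ with probability $\eta$ and cost $0$ otherwise. In both instances, $1-F_B(y)\ge\eta\ge1-F_S(y)$ for $y\in[0,1)$, so $F_B\FSD F_S$. A recruit has cost $1$ with probability $(n-1)\eta/n>0$. Both properties hold, with $\pi=\eta^n\bigl((n-1)\eta/n\bigr)^c$.

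\emph{Setting (d).} Use the instances of (c), and permute the buyers' values uniformly at random. Each buyer now has marginal $F_B$, and the probabilities of $P_{1,\varepsilon}$ and $P^\delta$ are divided by $m$.
\end{proof}

When $m<n$, two sellers still suffice if they resemble the right incumbents. Discarding all but the $m$ cheapest incumbents leaves the first best unchanged, and restoring the others can only increase~\eqref{eq:V}. So Theorem~\ref{thm:main} applies to recruits distributed like a uniformly random one of the $m$ cheapest incumbents, provided that the buyers are independent and each dominates that distribution.

\section{Extension to \texorpdfstring{$r$}{r}-Dominance}\label{sec:rdom}

We treat the first $c-2$ recruits as additional incumbents and apply~\eqref{eq:two} to the last two. The additional incumbents provide the extra gain needed for the factor $1/r$ in Lemma~\ref{lem:key}(iii). They may also push the expected supply above $mp$, and we must account for this. When $m$ is small we use the following estimate, proved in Appendix~\ref{app}.

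\begin{lemma}\label{lem:theta}
For $m\ge1$ and $r\in(0,1)$, we have $m\theta\le(2/r-1)(1-\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rdom}]
The case $r=1$ is Theorem~\ref{thm:main}, so assume $r<1$. Then $c\ge3$ in both claims. Fix $x$, and let $Y_h$ count the costs at most $x$ among the first $h$ recruits. Put
\[
J:=K+Y_{c-2},\qquad H:=K+Y_{c-3}+1,\qquad\text{so that }J\in\{H-1,H\}.
\]
Adding the first $c-2$ recruits one at a time gives
\[
\E[\min(J,N)-\min(K,N)]=p\sum_{h=0}^{c-3}\E\,T_{K+Y_h+1}\ge(c-2)\,p\,\E\,T_H .
\]
Combine this with~\eqref{eq:two}, applied with $J$ in place of $K$, and with Lemma~\ref{lem:key}(i):
\begin{equation}\label{eq:c}
\Delta(x)\ge\E\bigl[(c-2)\,p\,T_H+p\,(T_{J+1}-\alpha_{J+1})-z\alpha_J\bigr].
\end{equation}

\emph{The case $c=\lceil1/r\rceil+1$ and $m\ge n+c-2$.} We have $T_H\ge T_{J+1}$ and $c-1\ge1/r$. So~\eqref{eq:c} and Lemma~\ref{lem:key}(iii) give $\Delta(x)\ge\E[(mp-J)a_J]$. Since $\E J=(n+c-2)p\le mp$, this is non-negative by Lemma~\ref{lem:cheb} applied to $J$.

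\emph{The case $c=\lceil2/r\rceil$.} Conditioning on $Y_{c-2}$ and applying Lemma~\ref{lem:cheb} to the shifted weights gives $\E[(mp-K)a_J]\ge0$. Also,
\[
(mp-K)a_J=p(m-J)a_J-z\alpha_J+Y_{c-2}\,a_J ,
\]
and $\E[Y_{c-2}\,a_J]=(c-2)\,p\,\E\,a_H$ by symmetry among the recruits. Subtracting $\E[(mp-K)a_J]$ from the right-hand side of~\eqref{eq:c} therefore gives $\Delta(x)\ge p\,\E D$, where
\[
D:=(c-2)(T_H-a_H)+T_{J+1}-\alpha_{J+1}-(m-J)a_J .
\]
We show that $D\ge0$ always. If $a_H\le T_H/2$, then
\[
(c-2)(T_H-a_H)+T_{J+1}\ge\frac c2\,T_{J+1}\ge\frac{T_{J+1}}r,
\]
and $D\ge0$ by Lemma~\ref{lem:key}(iii). The condition $a_H\le T_H/2$ holds for $H\ge2$ by part (i) of that lemma. It holds for $H=1$ and $m\ge c-1$ by part (ii), since then $\theta\le1/(rc)\le1/2$.

There remains the case $H=1$ and $m<c-1$. Lemmas~\ref{lem:key}(ii) and~\ref{lem:theta} give
\[
m\alpha_1\le m\theta T_1\le(c-1)(1-\theta)T_1\le(c-1)(T_1-\alpha_1).
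\]
If $J=0$, this says exactly that $D\ge0$. If $J=1$, then using $T_2\ge\alpha_2$,
\[
D\ge\Bigl(\frac{(c-2)m}{c-1}-(m-1)\Bigr)\alpha_1=\Bigl(1-\frac m{c-1}\Bigr)\alpha_1\ge0 .
\]
Both claims now follow from Lemma~\ref{lem:layer}.
\end{proof}

\section{Extension to Dominance on Average}\label{sec:avg}

If the buyers dominate only on average, we may have $N=K$ with certainty. Extra sellers then gain nothing at the threshold $x$, but a recruited buyer gives them someone to trade with. In place of Lemma~\ref{lem:key}, we use a tail bound. It is proved for binomials in~\cite[Lemma~C.1]{Cai26}, and Appendix~\ref{app} checks that the same proof works in general.

\begin{lemma}\label{lem:tail}
If $C$ is a sum of independent indicators and $i\ge0$ is an integer, then $\Pr[C<i]\le i/(\E C+1)$.
\end{lemma}

\begin{lemma}\label{lem:avg-upper}
Under the hypotheses of Theorem~\ref{thm:avg}, with one recruited buyer and three recruited sellers, $\Delta(x)\ge0$ for every $x$.
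\end{lemma}

\begin{proof}
Here $G=F_S$ and $\E K\le mp$. Let $b_0$ be the recruited buyer's value, and let $b^{(i)}$ refer to all $m+1$ buyers. For $v\in(0,1)$, put $y(v):=F_S^{-1}(1-v)$ and $q_i(v):=\Pr[b^{(i)}<y(v)]$. Note that $q_0=0$.

A draw from $F_S$ is at least $y(v)$ with probability at least $v$. By dominance, so is a draw from $F_B$. Hence $\rho:=\Pr[b_0\ge y(v)]\ge v$, and the number $C$ of original buyers with value at least $y(v)$ has $\E C\ge mv$. For $i\ge1$, Lemma~\ref{lem:tail} gives
\[
q_i(v)=(1-\rho)\Pr[C<i]+\rho\Pr[C<i-1]\le\frac{i-v}{mv+1}.
\]
Averaging over $K$, we get
\begin{equation}\label{eq:q}
\E\,q_K(v)\le\frac{mp}{mv+1},\qquad 1-\E\,q_{K+1}(v)\ge\left(\frac{m(v-p)+v}{mv+1}\right)^{+}.
\end{equation}

Let $Y\sim\Bin(3,p)$ count the recruited sellers with cost at most $x$. When $Y\le1$, let $t$ be the lowest recruited cost above $x$. Lemma~\ref{lem:price} gives
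\[
V-\min(K,N)\ge
\begin{cases}
-\I[b^{(K)}<t]&\text{if }Y=0,\\
\I[b^{(K+1)}\ge t]&\text{if }Y=1,\\
\I[b_0>x]&\text{if }Y\ge2 .
\end{cases}
\]
The first case uses $i=K$ and the other two use $i=K+1$. In the third, the further seller is a recruit with cost at most $x$.

Write each recruited cost as $y(v)$ for an independent uniform $v$, so that it exceeds $x$ exactly when $v<z$. Then $t$ corresponds to the largest $v$ below $z$, and
\begin{equation}\label{eq:three}
\Delta(x)\ge z\Pr[Y\ge2]+3p\int_0^z2v\bigl(1-\E\,q_{K+1}(v)\bigr)\,dv-\int_0^z3v^2\,\E\,q_K(v)\,dv .
\end{equation}
If $p\ge1/2$, the right-hand side is at least $z/2-z^3\ge0$.

Suppose $p<1/2$. Substituting~\eqref{eq:q} and $\Pr[Y\ge2]=p^2(3-2p)$ into~\eqref{eq:three} gives
\[
\Delta(x)\ge p\left[zp(3-2p)+\int_0^zf(v)\,dv\right],\qquad
f(v):=6v\left(\frac{m(v-p)+v}{mv+1}\right)^{+}-\frac{3mv^2}{mv+1}.
\]
For $v\le p$, we use $f(v)\ge-3v$. For $v>p$, put $\lambda:=mv/(mv+1)\in[0,1]$. Then
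\[
f(v)=\lambda(3v-6p)+(1-\lambda)\,6v^2\ge3v-6p-(3v-6v^2-6p)^+ .
\]
Integrating these bounds gives $\Delta(x)\ge p\,(g(p)-e(p))$, where
\[
g(p):=\tfrac32-6p+\tfrac{11}2p^2+2p^3,\qquad e(p):=\int_0^1(3v-6v^2-6p)^+\,dv .
\]
If $p<1/16$, then $g(p)>1$ and $e(p)\le e(0)=1/8$. If $p\ge1/16$, then $e(p)=0$, because $3v-6v^2\le3/8$. Moreover,
\[
g(p)=2p\bigl(p-\tfrac12\bigr)^2+\tfrac12\bigl(15p^2-13p+3\bigr)>0,
\]
since the last quadratic has discriminant $-11$. So $\Delta(x)\ge0$ in all cases.
\end{proof}

\begin{lemma}\label{lem:avg-lower}
For every $d\ge0$, there is a deterministic market with $m=n$ and $F_B\FSD F_S$ in which, with recruits drawn from $F_B$ and $F_S$, we have $\STR(m+d,n+2)<\OPT(m,n)$.
\end{lemma}

\begin{proof}
Take an integer $h\ge1$ and a real $\eta>0$, and set $k:=h+d+1$ and $m=n:=k+h$. There are $k$ sellers of cost $0$ and $h$ of cost $1+\eta$. There are $h$ buyers of value $1+\eta$, $d+1$ of value $1$, and $h$ of value $0$. Then $F_B\FSD F_S$.

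For $x\in[0,1)$, we have $K=N=k$ and $p=k/n$. Let $X\sim\Bin(d,p)$ count the recruited buyers above $x$, and let $Y\sim\Bin(2,p)$ count the recruited sellers of cost $0$. At most $h+d<k$ buyers have value $1+\eta$, so pair $k+Y$ does not trade. Thus $V=\min(k+X,k+Y-1)$, and
\[
\Delta(x)=\E\min(X,Y-1)=p^2(1-z^d)-z^2 .
\]
As $h\to\infty$, this tends to $-2^{-d-2}$. Fix $h$ large enough that it is negative. For $x\in[1,1+\eta)$ we have $\Delta(x)\le d$, and outside $[0,1+\eta)$ we have $\Delta(x)=0$. So $\int\Delta(x)\,dx<0$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The upper bound follows from Lemmas~\ref{lem:avg-upper} and~\ref{lem:layer}. A recruited buyer is necessary by Theorem~\ref{thm:lower}(c). Three sellers are necessary by Lemma~\ref{lem:avg-lower}, since removing a seller cannot increase~\eqref{eq:V}.
\end{proof}

\begin{thebibliography}{99}
\small
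\bibitem{BGG20} M.~Babaioff, K.~Goldner, and Y.~A. Gonczarowski. Bulow-Klemperer-style results for welfare maximization in two-sided markets. In \emph{SODA}, 2020. arXiv:1903.06696.
\bibitem{BLWZ26} X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.
\bibitem{BK96} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86(1):180--194, 1996.
\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, G.~Velegkas, D.~Wang, and M.~Zhao. The power of recruiting the smaller side: Two additional traders suffice in two-sided markets. arXiv preprint, September 2026.
\bibitem{CLMZ24} Y.~Cai, C.~Liaw, A.~Mehta, and M.~Zhao. The power of two-sided recruitment in two-sided markets. In \emph{STOC}, pages 201--212, 2024. arXiv:2307.03844.
\bibitem{FLR19} H.~Fu, C.~Liaw, and S.~Randhawa. The Vickrey auction with a single duplicate bidder approximates the optimal revenue. In \emph{EC}, 2019. arXiv:1905.03773.
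\bibitem{HR09} J.~D. Hartline and T.~Roughgarden. Simple versus optimal mechanisms. In \emph{EC}, 2009.
\bibitem{LQRW26} Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.
\bibitem{LQW26} Z.~Liu, Y.~Qin, and Z.~Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702, 2026.
\bibitem{McAfee92} R.~P. McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory}, 56(2):434--450, 1992.
\bibitem{MS83} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.
\end{thebibliography}

\appendix
\section{Omitted Proofs from Sections~\ref{sec:rdom} and~\ref{sec:avg}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Put $u:=1-r$, so that $\theta=\frac1{m+1}\sum_{j=0}^mu^j$. The claim is equivalent to $\theta\,\bigl(1+u+m(1-u)\bigr)\le1+u$. After multiplying by $m+1$ and expanding, this becomes
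\[
2\sum_{j=1}^mu^j\le(m+1)\,u+(m-1)\,u^{m+1}.
\]
Convexity of $j\mapsto u^j$ gives $u^j\le\frac{m+1-j}m\,u+\frac{j-1}m\,u^{m+1}$ for $1\le j\le m$. Summing over $j$ proves the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The case $i=0$ is trivial, so let $i\ge1$. Write $C=\sum_j\xi_j$ and $C_{-j}:=C-\xi_j$. By independence,
\[
\E C\cdot\Pr[C<i]\le\sum_j\E\xi_j\cdot\Pr[C_{-j}<i]=\E\bigl[C\,\I[C\le i]\bigr]\le(i-1)\Pr[C<i]+i\Pr[C\ge i].
\]
Adding $\Pr[C<i]$ to both sides gives $(\E C+1)\Pr[C<i]\le i$.
\end{proof}

\end{document}
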